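\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}

\begin{document}

\title{Side Payments Chosen by Content Providers:\\ A Short Proof of the Symmetric Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main equilibrium result of Maill\'e and Schwartz for a non-neutral network in which content providers (CPs) choose their payments to access providers (ISPs). In that four-stage game, with fixed numbers of providers, prices of either sign and decreasing returns to investment, a pure-strategy subgame-perfect equilibrium with equal ISP investments exists, and its outcome is unique and explicit. One exponent in the original formula for ISP investments is misprinted, and we correct it.

Our proof takes market shares as the unknowns. Side payments then follow from the inequality $be^{1-b}\le 1$, and ISP investments from a line that lies above the revenue curve. The same arguments exclude large deviations, which the original first-order analysis does not examine.
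\end{abstract}

\section{Introduction}

A central question in the network neutrality debate is whether money should flow between the providers of content and the providers of access. Maill\'e and Schwartz~\cite{MS} ask what happens when the CPs themselves set the amount. Their main result, \cite[Proposition~2]{MS}, describes the symmetric equilibrium of the resulting game: on every click, a CP pays the ISP the advertising revenue minus the users' mean willingness-to-pay. Their study of CP entry and their welfare comparisons rest on that result.

The demand model comes from Musacchio, Schwartz and Walrand~\cite{MSW}, where ISPs set the side payments. For the game in which CPs set them, the only earlier proof we know of is the one in~\cite{MS}. It differentiates the system of equilibrium price conditions with respect to side payments, and then again with respect to ISP investments, solving for own and cross effects each time. This identifies an interior stationary point; whether a provider could gain from a large deviation is not checked.

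Several ideas from oligopoly theory are useful here. Cornes and Hartley~\cite{CH} reduce a contest to one equation stating that the players' shares add up to one. Nocke and Schutz~\cite{NS}, and Anderson, Erkal and Piccinin~\cite{AEP}, treat price competition, including logit demand, through a single aggregate. Monderer and Shapley~\cite{MoSh} observe that Cournot competition has a potential in product form. We borrow the share equation and the product potential, and prove what we need about them. The optimal CP investment and the first-order condition on user prices are obtained as in~\cite{MS}.

Our simplification is to replace both differentiations of the price system by inequalities. First, a CP's payment to an ISP enters the share equation through one factor $be^{1-b}$, where $b$ is the CP's normalized margin, and the CP wants that factor as large as possible. Second, the revenue of an ISP that deviates from equal investments lies below an explicit line, and touches it when there is no deviation. The slope of the line gives the equilibrium investment, and its position shows that no deviation pays. No derivative of an equilibrium price has to be computed.

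Section~\ref{sec:model} recalls the game, Section~\ref{sec:analysis} states the result and explains the corrected exponent, and Section~\ref{sec:conclusion} concludes. The Appendix contains the whole proof.

\section{Model}\label{sec:model}

We keep the notation of~\cite{MS}. There are $N\ge1$ ISPs, indexed by $n$, and $M\ge1$ CPs, indexed by $m$; both numbers are fixed.

\subsection{Payments and demand}

When a subscriber of ISP $n$ clicks on content of CP $m$, the ISP collects $p_n(m)$ from the subscriber and $q_m(n)$ from the CP, while advertisers pay $a$ to the CP. Both $p_n(m)$ and $q_m(n)$ may be any real numbers. With investments $t_n\ge0$ by the ISP and $c_m\ge0$ by the CP, the number of such clicks is
\[
B_{n,m}=\gamma\, c_m^v\, t_n^w\, e^{-p_n(m)/\theta}.
\]
We assume $\gamma,\theta,v,w>0$ and $v+w<1$. In~\cite{MS}, $\gamma=(1-e^{-kM})/(M^{1-v}N^{1-w})$ for some $k>0$; only its positivity matters here.

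\subsection{Provider profits}

Given unit investment costs $\alpha,\beta>0$ and a CP entry cost $c_e$, the profits of ISP $n$ and CP $m$ are
\begin{align*}
\Pi_{T_n}&=\sum_{m=1}^M\bigl(p_n(m)+q_m(n)\bigr)B_{n,m}-\alpha t_n,\\
\Pi_{C_m}&=\sum_{n=1}^N\bigl(a-q_m(n)\bigr)B_{n,m}-\beta(c_m+c_e).
\end{align*}

\subsection{Order of decisions}

The non-neutral game has four stages, with simultaneous moves inside each stage and all earlier moves observed:
\begin{enumerate}
\item[a)] the ISPs choose the investments $t_n$;
\item[b)] the CPs choose the side payments $q_m(n)$;
\item[c)] the ISPs choose the user prices $p_n(m)$;
\item[d)] the CPs choose the investments $c_m$.
\end{enumerate}
An \emph{equilibrium} is a subgame-perfect equilibrium in pure strategies. We call it \emph{symmetric} if all ISPs invest the same amount; no symmetry is imposed on the later stages. Uniqueness refers to the outcome, that is, to the actions actually played. It cannot refer to entire strategies, because prices are arbitrary in subgames without traffic.

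\section{Analysis of the game}\label{sec:analysis}

Define the constants
\begin{gather*}
\pi:=\frac{1}{1+\frac{v}{N(1-v)}},\qquad
R:=\frac{N-1}{N}\,\frac{\frac1\pi+\frac{v}{1-\pi}-1}{\frac1\pi+\frac{1}{1-\pi}-1},\\
\tilde K:=\frac{\alpha}{\gamma}\left(\frac{v}{1-v}\,\frac{v\gamma}{\beta}\right)^{-\frac{v}{1-v}}.
\end{gather*}

\begin{proposition}[Maill\'e and Schwartz, with one exponent corrected]\label{prop:main}
Under the assumptions of Section~\ref{sec:model}, the non-neutral game has a symmetric equilibrium, and all symmetric equilibria have the following outcome:
\begin{itemize}
\item every side payment is $q=a-\theta$;
\item every user price is $\tilde p=\theta\pi-q=\theta(1+\pi)-a$;
\item every ISP invests
\begin{equation}\label{eq:t}
\tilde t=\left(\left[\frac{(1-R)Mw}{\tilde K(1-v)}\right]^{1-v}\frac{\theta\pi e^{q/\theta-\pi}}{(1-\pi)^{v}}\right)^{\frac{1}{1-v-w}};
\end{equation}
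\item every CP invests
\begin{equation}\label{eq:c}
\tilde c=\left(\frac{v\gamma}{\beta}N\theta\,\tilde t^{\,w}e^{a/\theta-(1+\pi)}\right)^{\frac1{1-v}}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{IEEEproof}
The Appendix solves the four stages from last to first. A CP's profit turns out to depend on a single aggregate $S$, which equilibrium prices determine through the share equation~\eqref{eq:share}. Monotonicity of that equation gives the side payments, and the linear bound~\eqref{eq:line} gives the ISP investments.
\end{IEEEproof}

Two comments are in order.
\begin{enumerate}
\item[a)] In~\cite[Proposition~2]{MS}, the factor $(1-\pi)^v$ multiplies instead of dividing as it does in~\eqref{eq:t}. This is a misprint: equations (27) and (28) of~\cite{MS} lead to~\eqref{eq:t}. The numerical results there also follow~\eqref{eq:t}. For instance, take $N=2$, $M=229$, $a=15$, $\theta=6$, $v=w=0.3$, $\alpha=\beta=1.2$ and $k=0.1$. Then~\eqref{eq:t} gives $7.28$, the value plotted in~\cite[Fig.~2]{MS}, while the printed formula gives $0.54$.
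\item[b)] The proof also explains why the side payment is so simple. A CP that keeps $b\theta$ per click scales its per-click income by $b$ and, at given ISP margins, its traffic by $e^{-b}$. The ISPs react by changing their margins, but never by enough to reverse a gain in the product $be^{-b}$. So the CP picks $b=1$, however unequal the ISP investments may be.
\end{enumerate}

\section{Concluding Comments}\label{sec:conclusion}

Written in terms of market shares, the game of~\cite{MS} can be solved by elementary inequalities, which yield the equilibrium formulas and global optimality together. The corrected factor in~\eqref{eq:t} does not involve $M$, so it has no effect on the entry argument of~\cite{MS}. As in that paper, we make no claim about equilibria with unequal ISP investments or with mixed strategies.

\appendix[Proof of Proposition~\ref{prop:main}]

Put $r:=v/(1-v)$ and $\sigma:=1+r=1/(1-v)$, so that $\pi=1/(1+r/N)$ and $w\sigma<1$. Once the $t_n$ are fixed, the variables attached to CP $m$ enter only its own profit and the $m$-th term of each ISP profit. We may therefore solve the last three stages one CP at a time. Fix $m$, write $c=c_m$, and let
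\begin{gather*}
b_n:=\frac{a-q_m(n)}{\theta},\qquad x_n:=\frac{p_n(m)+q_m(n)}{\theta},\\
z_n:=t_n^w\,b_ne^{1-b_n},\qquad S:=\sum_n z_ne^{-x_n}.
\end{gather*}
Thus the CP chooses its margins $b_n$, and then each ISP chooses its margin $x_n$.

\subsection{CP investments}

Since $p_n(m)/\theta=x_n+b_n-a/\theta$, we have
\begin{equation}\label{eq:income}
\theta b_nB_{n,m}=\frac{\beta\mu}{v}\,c^vz_ne^{-x_n},\qquad \mu:=\frac{v\gamma\theta}{\beta}e^{a/\theta-1}.
\end{equation}
So $\Pi_{C_m}=\beta(\mu Sc^v/v-c-c_e)$, whose unique maximizer is
\begin{equation}\label{eq:cS}
c=(\mu S_+)^{\sigma},\qquad S_+:=\max(S,0).
\end{equation}
The resulting profit $\beta c/r-\beta c_e$ is strictly increasing in $S_+$.

\subsection{User prices}

By~\eqref{eq:cS}, an ISP with $t_n>0$ chooses $x_n$ to maximize $x_ne^{-x_n}S_+^r$; an ISP with $t_n=0$ earns nothing at any price.

A price equilibrium always exists. If no $z_n$ is positive, then $S_+=0$ and any prices will do. Otherwise, the continuous function $S_+^r\prod_n x_ne^{-x_n}$ is positive somewhere on $[0,\infty)^N$ and vanishes at infinity, so it has a positive maximum. A maximizer is an equilibrium, because in each $x_n\ge0$ this function is proportional to ISP $n$'s objective, and negative margins earn at most zero.

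Now take any price equilibrium with $S>0$, and define the \emph{shares} $s_n:=z_ne^{-x_n}/S$, which add up to one. If $t_n>0$, then $x_n\geq0$, and the first-order condition reads $x_n(1+rs_n)=1$. For $s>-1/r$, let
\[
x(s):=\frac1{1+rs},\qquad f(s):=s\,e^{x(s)}.
\]
Then $x_n=x(s_n)$ and $f(s_n)=z_n/S$; the latter also holds if $t_n=0$, both sides being zero. With $x=x(s)$,
\begin{equation}\label{eq:fprime}
f'(s)=(1-x+x^2)e^{x}>0,
\end{equation}
so $f$ has an increasing smooth inverse, and
\begin{equation}\label{eq:share}
\sum_n f^{-1}(z_n/S)=1.
\end{equation}

\subsection{Side payments}

If all $t_n$ vanish, there is no traffic and payments are irrelevant. Assume they do not. We have $z_n\le t_n^w$, with equality exactly when $b_n=1$ or $t_n=0$. Let $S^*>0$ be the value of $S$ at some price equilibrium that follows $b=(1,\dots,1)$.

Suppose that some choice of $b$, followed by some price equilibrium, gives $S\ge S^*$. Then
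\[
z_n/S\le t_n^w/S\le t_n^w/S^*\qquad\text{for all }n.
\]
Both equilibria satisfy~\eqref{eq:share}, so all these inequalities are equalities: $S=S^*$, and $z_n=t_n^w$ for all $n$. This shows that $S^*$ is unique (compare two values, taking the smaller as $S^*$), and that any other $z$ gives $S<S^*$.

Hence the CP's optimal choice is $b_n=1$, that is $q_m(n)=a-\theta$, for every ISP with $t_n>0$. The shares $s_n=f^{-1}(t_n^w/S^*)$ and the investment $c$ are then determined by $(t_1,\dots,t_N)$, and are the same for all CPs. By~\eqref{eq:income} and~\eqref{eq:cS}, $\theta B_{n,m}=\beta cs_n/v$, so the total revenue of ISP $n$ is
\begin{equation}\label{eq:rev}
\frac{M\beta}{v}\,c\,s_nx(s_n)=\frac{M\beta}{vr}\,c\,\bigl(1-x(s_n)\bigr).
\end{equation}

\subsection{ISP investments}

Zero investment by all is not an equilibrium: an ISP investing alone has $s_n=1$, so its revenue is a positive multiple of $t_n^{w\sigma}$, which exceeds $\alpha t_n$ for small $t_n$.

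If all ISPs invest $t>0$, then $s_n=1/N$ and $x_n=\pi$, which gives the user price $\tilde p$. The CP investment and the revenue of each ISP are
\begin{equation}\label{eq:sym}
c_0=(\mu Nt^we^{-\pi})^\sigma,\qquad V=\frac{M\beta\pi}{Nv}\,c_0 .
\end{equation}
Let ISP~1 invest $\tau t$ instead, and write its revenue as $V\,G(\tau)$. We claim that
\begin{equation}\label{eq:line}
G(\tau)\le1+\varepsilon(\tau-1),\qquad\varepsilon:=(1-R)w\sigma .
\end{equation}
This is clear for $\tau=0$, so let $\tau>0$. Put
\[
u:=\tau^{w\sigma},\qquad X:=\frac{c}{c_0},\qquad F(s):=\left(\frac{f(s)}{f(1/N)}\right)^{\sigma}.
\]
From $f(s_n)=t_n^w/S$ and~\eqref{eq:cS} we get
\begin{equation}\label{eq:XF}
XF(s_1)=u,\qquad XF(s_n)=1\quad(n\ge2),
\end{equation}
and~\eqref{eq:rev} gives $G=X(1-x_1)/(1-\pi)$. We bound $G$ in terms of $X$ and $u$, and then $X$ in terms of $u$.

\emph{Bound on $G$.} As a function of $x\in(0,1]$, the quantity $rf=(1/x-1)e^x$ is nonnegative and convex, its second derivative being $(1-x)(2+x^2)e^x/x^3$. So $F$ is convex in $x$ as well, and its tangent at $x=\pi$ gives
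\[
F(s_1)\ge1+\sigma D(\pi-x_1),\qquad D:=\frac1\pi+\frac1{1-\pi}-1 .
\]
With $\delta:=1/(\sigma D(1-\pi))\in(0,1)$, this says that $\frac{1-x_1}{1-\pi}\le1-\delta+\delta F(s_1)$. Multiplying by $X$,
\begin{equation}\label{eq:G}
G\le(1-\delta)X+\delta u .
\end{equation}

\emph{Bound on $X$.} We use the usual derivative test for Schur convexity~\cite{MOA}, spelled out here. Let $0<\hat s\le s$ with $s+\hat s\le1$, and write $x=x(s)\le\hat x=x(\hat s)$. Since $(2+r)(s+\hat s)\le2(1+rs)(1+r\hat s)=2/(x\hat x)$,
\begin{align*}
(2+r)(\hat x-x)&=(2+r)\,r\,(s-\hat s)\,x\hat x\\
&\le 2r\,\frac{s-\hat s}{s+\hat s}\le r\log\frac{s}{\hat s},
\end{align*}
the last step being the inequality between the logarithmic and arithmetic means. Now, by~\eqref{eq:fprime}, $F'(s)$ is a positive constant times
\[
s^re^{(2+r)x}\cdot(1-x+x^2)e^{-x}.
\]
We have just shown that the first factor is at least as large at $s$ as at $\hat s$. So is the second, whose derivative in $x$ is $-(1-x)(2-x)e^{-x}\le0$. Thus $F'(s)\ge F'(\hat s)$.

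If $N\ge2$, then $s_2=\dots=s_N=(1-s_1)/(N-1)$, so the derivative of $\sum_nF(s_n)$ with respect to $s_1$ is $F'(s_1)-F'(s_2)$. It is nonpositive for $s_1\le1/N$ and nonnegative for $s_1\ge1/N$. Therefore $\sum_nF(s_n)\ge NF(1/N)=N$, which is trivially true for $N=1$ too. Summing~\eqref{eq:XF} yields
\begin{equation}\label{eq:X}
X\le\frac{N-1+u}{N}.
\end{equation}

\emph{Conclusion.} By definition, $R=(1-\delta)(N-1)/N$, so \eqref{eq:G} and~\eqref{eq:X} give $G\le R+(1-R)u$. Since $w\sigma<1$, we have $u\le1+w\sigma(\tau-1)$, and~\eqref{eq:line} follows.

The implicit function theorem, applied to~\eqref{eq:share}, shows that $G$ is differentiable for $\tau>0$. As~\eqref{eq:line} is an equality at $\tau=1$, we must have $G'(1)=\varepsilon$. ISP~1's profit is $VG(\tau)-\alpha t\tau$, so $\tau=1$ can be optimal only if
\begin{equation}\label{eq:eq}
\alpha t=\varepsilon V .
\end{equation}
Conversely, under~\eqref{eq:eq} the bound~\eqref{eq:line} shows that this profit never exceeds $(1-\varepsilon)V$, its value at $\tau=1$. The symmetric equilibrium investments are therefore exactly the positive solutions of~\eqref{eq:eq}.

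Substituting~\eqref{eq:sym} and $N=r\pi/(1-\pi)$ into~\eqref{eq:eq} gives
\[
t^{1-w\sigma}=\frac{\varepsilon M}{\tilde K}\,\bigl(\theta\pi e^{q/\theta-\pi}\bigr)^{\sigma}(1-\pi)^{-r}.
\]
Its only positive solution is~\eqref{eq:t}, and $c_0$ is then~\eqref{eq:c}.\hfill$\blacksquare$

\end{document}
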